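# On the Undecidability of Convergence to the Optimum When Value Iteration Updates Best Actions Only

Claude

*Autonomous unpublished manuscript*

***Abstract*— Value iteration can save work by backing up only the actions that currently look best. Grześ and Hoey proved that this converges to the optimal value function when the initial Q-values are optimistic. This paper determines how far their requirement can be relaxed, for discounted MDPs, exact arithmetic and runs that are not cut off by a stopping test. (1) Optimism may be violated by any amount below Δ, the smallest loss of a suboptimal policy, and no amount above Δ is safe. (2) At exactly Δ, convergence to the optimum is undecidable. When tied best actions are updated together, this holds for one fixed deterministic MDP with a fixed state order, even if only one initial Q-value fails to be optimistic. (3) With stochastic transitions, undecidability holds however ties are handled, for one fixed MDP and order with only three policies. Hence no decidable requirement on the initial values is both necessary and sufficient, and the successful runs admit no computable bound on their convergence time.**

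## I. Introduction And Motivation

Our setting is planning in a Markov decision process (MDP) with finitely many states and actions and a discount factor $0<\gamma<1$ [1]. The planner stores a table $Q$, reads state values as $V(x)=\max_a Q(x,a)$, and *updates* an action by overwriting its entry with its *backup*:

$$Q(x,a)\leftarrow R_x(a)+\gamma\sum_{x'}T_{x,a}(x')V(x'). \tag{1}$$

If every action is updated in every sweep over the states, $V$ converges to the optimal value function $V^*$ from any initial table $Q^0$.

Updating only the best actions is cheaper, but the limit then depends on $Q^0$, because an underestimated action may never be examined. Grześ and Hoey first proved convergence to $V^*$ from monotone optimistic tables [2]. They later weakened the requirement to plain optimism, $Q^0\ge Q^*$ [3, Theorem 2]. Optimism is not necessary, so one may hope to continue until an exact, checkable requirement is reached. We show that no such requirement exists.

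Convergence under optimism is familiar from real-time dynamic programming [4]. Our positive result is elementary. It combines the standard argument for asynchronous contractions [5] with an idea from heuristic search: a bounded violation of admissibility causes a bounded loss [6], [7].

The closest work on hardness concerns full backups. Balaji et al. [8] encode counter programs in value iteration, and prove that identifying the action chosen after a number of iterations given in binary is EXPTIME-complete. Varonka and Watanabe [9] ask whether the iterates hit a given vector exactly, and prove decidability in several cases. Machine simulation by piecewise affine maps is older [10], as is the link between Markov chains and sign problems for linear recurrences [11]. Our question has a trivial answer for full backups, and we know of no earlier lower bound for it. Our constructions compute with a resource that full backups lack, namely the stale entries of actions that are not being updated.

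The contributions are: (1) the exact amount by which optimism can safely be violated, (2) undecidability at that amount in a deterministic MDP with one non-optimistic entry, when ties are updated together, and (3) undecidability for every best-action rule in a stochastic MDP with three policies. Section II gives definitions and Section III proves (1). Section IV describes two components that Sections V and VI use to prove (2) and (3). Section VII draws consequences and considers MDPs with two policies.

## II. Background

### A. Best-Action Backups

An action $a$ is *best* at $x$ if $Q(x,a)=V(x)$. A *step* at $x$ selects a non-empty set of best actions and updates them one after another. A *visit* to $x$ consists of finitely many steps, and at least one. A *run* is a sequence of visits in which every state occurs infinitely often. Any way of choosing the steps is a *best-action rule*. The rules of [3] are:

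- **BAOnce:** a visit is one step, which updates either one best action or all of them.
- **BAO:** each step updates all best actions, and the visit ends once a step changes every entry by less than $\epsilon>0$.

Under a *static order*, a run consists of sweeps $t=0,1,\dots$, each of which visits the states once in that order. We write $V_t$ for the values after sweep $t$. A run *succeeds* if $V$ converges to $V^*$. Arithmetic is exact, and since we study limits, the outer loop is never stopped.

### B. Relevant Concepts

Policies are stationary and deterministic. An action is *optimal* at $x$ if $Q^*(x,a)=V^*(x)$.

*Definition 1:* The *gap* $\Delta$ is the minimum of $\|V^*-V^\pi\|_\infty$ over policies with $V^\pi\ne V^*$. It is $\infty$ if there is no such policy.

*Definition 2:* The *deficit* $D(Q)$ is the least $\eta\ge0$ such that every state $x$ has an optimal action $a$ with $Q(x,a)\ge V^*(x)-\eta$.

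An optimistic table has deficit zero.

A *counter machine* has finitely many counters with values in $\mathbb N=\{0,1,\dots\}$ and finitely many instructions. An *increment* adds one to a counter and jumps. A *test* jumps to one instruction if its counter is zero, and otherwise decrements the counter and jumps to another. The last instruction is *halt*. There is a fixed machine whose halting problem, with the initial counters as input, is $\Sigma_1$-complete, that is, complete among recursively enumerable sets [12]. We call it $U$. We may assume that the zero branch of a test never leads to the same test, because such a branch can be redirected to an increment that loops forever.

## III. The Safe Violation of Optimism

*Theorem 1:* The following hold for every best-action rule and every order of visits.

1) $V$ converges. Its limit equals $V^\pi$ for every policy $\pi$ whose actions are all updated infinitely often, and is at least $V^*-D(Q^0)$.
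2) A run succeeds if and only if $D(Q)<\Delta$ at some time. In particular, $D(Q^0)<\Delta$ is sufficient.
3) For every $\eta>\Delta$ there is a table of deficit at most $\eta$ from which no run succeeds.

*Proof:* All entries stay bounded in absolute value by the larger of $\|Q^0\|_\infty$ and $\|R\|_\infty/(1-\gamma)$. Call $\limsup-\liminf$ the oscillation of a sequence, and let $\omega$ be the largest oscillation of an entry. Each $V(x)$ has oscillation at most $\omega$. By (1), an entry updated infinitely often has oscillation at most $\gamma\omega$. The other entries are eventually constant. Hence $\omega=0$, and the table converges.

Let $\pi$ use only actions that are updated infinitely often. Such a policy exists because every state is visited infinitely often. The action $\pi(x)$ is best infinitely often, so $Q(x,\pi(x))$ and $V(x)$ have the same limit. Taking limits in (1) shows that this limit is $V^\pi(x)$.

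If $D(Q)\le\eta$, then $V\ge V^*-\eta$, so an update of an optimal action at $x$ writes at least $V^*(x)-\gamma\eta$. The deficit therefore never increases, which completes 1).

If $D(Q)<\Delta$ at some time, then $\|V^*-V^\pi\|_\infty<\Delta$, so $V^\pi=V^*$. Conversely, if $V^\pi=V^*$, then each $\pi(x)$ is optimal and its entry tends to $V^*(x)$, so $D(Q)\to0$. This proves 2).

For 3), choose $\pi$ with $\|V^*-V^\pi\|_\infty=\Delta$. Set $Q^0(x,\pi(x))=V^\pi(x)$, and give all other actions at $x$ the smaller value $V^*(x)-\eta$. No step changes this table. ■

For a rational MDP, a static order and a computable rule, $V^*$ and $\Delta$ can be computed and the run can be simulated. Part 2) thus places success from a rational table in $\Sigma_1$. It remains to prove hardness, which we do at deficit exactly $\Delta$.

## IV. Wires and Clocks

Both constructions have *decision states*, which have several actions, and *auxiliary states*, which have one deterministic action. Every sweep visits the decision states first. All rewards are zero, except for one action, *exit*, which earns 1 and leads to an absorbing state. The absorbing state and the exit both have initial value 0. We say that an action *shows* $b$ in a sweep if its backup is $b$ when its state is visited, whether or not the action is updated.

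*Lemma 1:* Auxiliary states can be arranged and ordered so that a zero-reward action leading into them behaves in either of the following ways.

1) A *wire* from a decision state $x$, with delay $d\ge1$ and length $\ell>d$, shows $\gamma^\ell V_{t-d}(x)$ in sweep $t\ge d$. In sweeps $0,\dots,d-1$ it shows any prescribed numbers.
2) A *clock* of period $P$ and integer rate $j\ge2$ shows any prescribed sequence with $b(t+P)=\gamma^{jP}b(t)$.

The prescribed numbers affect only the initial table, which is non-negative on these states if the numbers are.

*Proof:* For a wire, the action leads to the start of a chain $w_1\to\dots\to w_{\ell-1}\to x$. Visit $w_1,\dots,w_{d-1}$ and then $w_{\ell-1},\dots,w_d$. After sweep $t$, the state $w_d$ holds $\gamma^{\ell-d}V_t(x)$. Each later sweep moves this value one place towards $w_1$ and multiplies it by $\gamma$, which gives the formula. In sweep $t<d$, the action shows $\gamma^{t+1}$ times the initial value of $w_{t+1}$.

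For a clock, the action leads to $c_0$ on a cycle $c_0\to\dots\to c_{jP-1}\to c_0$. First visit the states whose index is not divisible by $j$, in decreasing order of index, and then the others. A sweep replaces $V(c_{ij})$ by $\gamma^j$ times the old value of $c_{(i+1)j}$. In sweep $t$, the action therefore shows $\gamma^{1+jt}$ times the initial value of $c_{j(t\bmod P)}$.

All initial values not mentioned are set to zero. ■

## V. Deterministic MDPs with One Non-Optimistic Entry

*Theorem 2:* For every rational $\gamma\in(0,1)$ there are a deterministic MDP, with at most six actions per state and rewards in $\{0,1\}$, and a static order with the following property. For BAO with any rational $\epsilon>0$, and for BAOnce updating all best actions, success from a given rational table is $\Sigma_1$-complete. Hardness holds for tables that have deficit $\Delta$ and are optimistic in every entry but one.

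The idea is that a state can sort. When all its entries are tied, it reads all its backups at once. If each entry then drops at its next update, the state's value runs through the *distinct* numbers it has read, in decreasing order. Equal numbers leave together, so the timing of the output reveals equality. We first show that this operation is universal.

*Definition 3:* A *rank network* has finitely many nodes. Node $i$ has a set $I_i$ of one to four input nodes, a rank $k_i\in\{1,\dots,4\}$ and a shift $e_i\in\{-1,0,1\}$. From initial integers $z_i(-1)$, it evolves by

$$z_i(n)=e_i+\big(\text{the $k_i$-th smallest element of the set }\{z_j(n-1):j\in I_i\}\big).$$

Repeated values count once. The evolution is *valid* if the required element always exists and all values are non-negative.

*Lemma 2:* There is a rank network with a node $\rho$ such that, from any input of $U$, one can compute initial values for which the evolution is valid, $z_\rho$ stays in $\{0,1\}$, and $z_\rho$ is zero at some time if and only if $U$ halts.

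*Proof:* A node that is its own only input can hold a constant. Single nodes can copy a value, add $\pm1$, and take a minimum. For $c\in\mathbb N$ and a bit $b$, the third smallest element of $\{0,b,c+2,c+3\}$, minus two, equals

$$N(c,b)=c+1-b.$$

We thus have negation $N(0,b)$, conjunction $\min(b,b')$, and the test $\min(c,1)$.

Represent a configuration of $U$ by its counters, one bit per instruction, and a bit $\rho$ saying that the current instruction is not halt. Let halt leave the configuration unchanged. The operations above compute the next bits. For each counter $c$ they also compute bits $b^+$ and $b^-$ that request an increment or a decrement. The next value of the counter is $N(N(c,1-b^+),b^-)-1$.

Pad this circuit with copy nodes so that it has layers $0,\dots,h-1$. Each layer reads only constants and the cyclically preceding layer, and layer 0 holds the configuration. Initialise layer 0 with the initial configuration, and the other layers with the values computed from it. By induction, each layer always holds the values belonging to some configuration reached by $U$. Layer 0 advances by one instruction every $h$ time steps. ■

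*Proof of Theorem 2:* Add to the network an *alarm* node of rank 1 and shift 0, whose inputs are $\rho$ and a constant 0. Its inputs have two distinct values when $z_\rho=1$, and one when $z_\rho=0$. We first analyse the rule that updates all best actions once per visit.

**Construction.** Group the sweeps into frames $n=0,1,\dots$, each with positions $p=1,\dots,23$. Let $Z=\max_i z_i(-1)$, and define

$$H_n=\gamma^{46n-2},\qquad \lambda_n=\gamma^{69n+Z+26},\qquad \mu_{n,i}=\gamma^{46+e_i}\lambda_{n-1}.$$

Node $i$ becomes a decision state $x_i$ with the following actions:

- a *high* clock of period 23 and rate 2, showing $H_n$ at positions 1–7 of frame $n$ and 0 afterwards;
- a *low* clock of period 23 and rate 3, showing $\lambda_n$ at positions 1–22 and 0 at position 23;
- for each $j\in I_i$, a wire from $x_j$ with delay $17-k_j$ and length $46+e_i$.

At a position $p\le17-k_j$, the wire from $x_j$ shows $\gamma^{46+e_i}$ times the value that $x_j$ had after position $p+6+k_j$ of the previous frame.

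**Invariant.** We claim that for every node $i$ and frame $n$:

- (a) $V(x_i)=\gamma^{46n+z_i(n)}$ after position $7+k_i$;
- (b) $V(x_i)=\lambda_n$ after each of the positions 16–22;
- (c) all entries of $x_i$ are zero after position 23.

Initialise the entries of each $x_i$ to zero. Initialise the wires, with non-negative values, as if (a)–(c) had held in frame $-1$. Now assume the claim for frame $n-1$, and consider $x_i$ in frame $n$.

At position 1 all entries are tied, so all are updated. The clocks receive $H_n$ and $\lambda_n$. By (a), the wire from $x_j$ receives the *sample* $\gamma^{46n+e_i+z_j(n-1)}$. Since $0\le z_j(n-1)\le Z+n$,

$$H_n>\text{every sample}>\mu_{n,i}>\lambda_n>0. \tag{2}$$

At positions 2–8 only the high clock is updated, and at position 8 it drops to zero.

Let $q\le4$ be the number of distinct samples. For $k=1,\dots,q$ in turn, the value after position $7+k$ is the $k$-th largest distinct sample, and the wires holding it are updated at position $8+k$. Such a wire reads position $14+k+k_j$ of the previous frame, which lies between 16 and 22. By (b) it drops to $\mu_{n,i}$, which is below the remaining samples. Larger samples have smaller exponents, so this proves (a).

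After position $8+q\le12$, all wires hold $\mu_{n,i}$. From then on, the non-zero wires are tied for best and are updated in every sweep. The wire from $x_j$ keeps its value until position $17-k_j$, which lies between 13 and 16, where it reads zero by (c). It is not updated again in this frame, because the low clock has a positive entry.

After position 16, only the low clock is non-zero. It holds $\lambda_n$ through position 22 and drops to zero at position 23. This proves (b) and (c).

**Detection.** Let $x$ be the state of the alarm node, and write $\mu_n=\gamma^{69n+Z+3}$ for its value of $\mu_{n,i}$. The analysis above gives the following behaviour in frame $n$.

- If $z_\rho(n-1)=1$, then $V(x)\ge\gamma^{46n+1}$ after positions 1–9, and $V(x)=\mu_n$ after position 10.
- If $z_\rho(n-1)=0$, then $V(x)\ge\gamma^{46n+1}$ after positions 1–8, and $V(x)=\mu_n$ after position 9.

Add a decision state $y$, visited after $x$, with three actions. The action *watch* leads directly to $x$, and so shows $\gamma V(x)$. A clock of period 23 and rate 3 shows $\mu_n$ throughout frame $n$, except at position 10, where it shows 0. The third action is the exit.

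Suppose that frame $n$ begins with the entries

$$(\text{watch},\text{clock},\text{exit})=(\gamma\mu_{n-1},\ \mu_{n-1},\ 0), \tag{3}$$

as we arrange for $n=0$. At position 1 the clock falls to $\mu_n<\gamma\mu_{n-1}$, and watch becomes best. Since $\gamma^{46n+2}>\mu_n$, watch remains best until it reads $\gamma\mu_n$.

If $z_\rho(n-1)=1$, this happens at position 10. The clock is then updated at positions 11–23, so its zero is missed and (3) holds for the next frame.

If $z_\rho(n-1)=0$, it happens at position 9, and the clock reads zero at position 10. Watch is then the only best action until it also reads zero, which it does by position 23. At the next visit all three entries are tied, and the exit is updated.

The exit is therefore updated if and only if $U$ halts.

**Values.** No transition enters $y$. Hence $Q^*$ is zero everywhere except for $Q^*(y,\text{exit})=1$, and $\Delta=1$. The initial table is non-negative, so the exit is its only non-optimistic entry, and its deficit is 1. If the exit is updated, the deficit becomes zero and the run succeeds by Theorem 1. Otherwise $V(y)\to0$ and the run fails. Only the initial table depends on the input of $U$.

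Finally, no non-zero reward is used before the exit is updated. Multiplying the table by a positive constant thus multiplies this part of the run by the same constant. Choose the constant so that all entries lie in $[0,\epsilon)$. They stay there until the exit is updated, so up to that point BAO performs exactly one step per visit and follows the run just analysed. ■

## VI. Every Best-Action Rule with Three Policies

The previous construction relies on ties. With two stochastic actions, the simulation can avoid ties and use a single decision state.

*Theorem 3:* For every rational $\gamma\in(0,1)$ there are a rational MDP and a static order with the following properties. One state has three actions, all other states have one, and rewards lie in $\{0,1\}$. From any input of $U$, one can compute a rational table of deficit $\Delta$ such that, under every best-action rule, the run succeeds if and only if $U$ halts. In particular, success is $\Sigma_1$-complete for every computable rule.

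*Definition 4:* A *scanner* has registers $z=(z_0,\dots,z_{k-1})$ and vectors $A_i,B_i\in\mathbb Z^k$ for $0\le i<k$. At time $n=0,1,\dots$ it examines register $i=n\bmod k$. If $i=k-1$ and $z_i>0$, it stops. Otherwise it adds $A_i$ to $z$ if $z_i>0$, and adds $B_i$ if $z_i=0$.

*Lemma 3:* There is a scanner such that, from any input of $U$, one can compute initial registers for which all registers stay in $\mathbb N$, and the scanner stops if and only if $U$ halts.

*Proof:* Number the instructions $1,\dots,J$. Let $p_j$ be 1 if $j$ is the current instruction, and 0 otherwise. If $j$ tests counter $c$, let $w_j=c+1-p_j$. Otherwise let $w_j=1$. The registers are $w_1,p_1,\dots,w_J,p_J$, in this order.

Each branch of each instruction changes these registers by a fixed vector. Use the vector of the zero branch of $j$ as the $B$-vector of $w_j$. Use the vector of its increment or decrement as the $A$-vector of $p_j$. All other vectors are zero.

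We have $w_j=0$ exactly when the zero branch of $j$ is due. That branch leaves instruction $j$. So if $j$ is a test and $p_j=1$ when $p_j$ is examined, its counter is positive and the decrement is due. Every change is therefore a correct move of $U$. Each full scan makes at least one move until halt is reached, and the scanner then stops at $p_J$. ■

*Proof of Theorem 3:* Take the scanner of Lemma 3, and put

$$m=3k,\quad L=m+3,\quad P=kL=m(k+1),\quad K=\gamma^{-2},\quad \alpha=\frac1{K-1}.$$

Note that $K\alpha=\alpha+1$.

**Construction.** The decision state $s$ has actions $a$, $b$ and exit. With probability $\gamma$, each of $a$ and $b$ enters a common wire from $s$, of delay $m$ and length $2m-1$. Otherwise it enters its own clock, of period $P$ and rate 2. Put $v(t)=K^tV_t(s)$. By Lemma 1, action $c\in\{a,b\}$ shows $K^{-t}u_c(t)$ in sweep $t$, where

$$u_c(t)=v(t-m)+f_c(t). \tag{4}$$

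The initial table can prescribe any rational $P$-periodic sequences $f_a,f_b$ and any rational $v(-m),\dots,v(-1)$.

Write $t=nL+r$ with $0\le r<L$. We call $n$ the *block*, and put $i=n\bmod k$. Let $\hat A(t)$ be coordinate $j$ of $A_i$ if $t\equiv3j\pmod m$, and zero if $3\nmid t$. Define $\hat B(t)$ in the same way from $B_i$. Three $P$-periodic sequences are given by the following table.

| $r$ | $\beta(t)$ | $\phi_a(t)$ | $\phi_b(t)$ |
|---|---|---|---|
| $0$ | $\alpha$ | $0$ | $1/2$ |
| $1,\dots,m-1$ | $K^r(\alpha+1)$ | $\hat A(t)$ | $\hat B(t)$ |
| $m$ | $K^r(\alpha+1)$ | $\hat A(t)$ | $\hat B(t)-1/2$ |
| $m+1$ | $K^r(\alpha+1/2)$ | $-K^r/2$ | $0$ |
| $m+2$ | $K^r\alpha$ | $0$ | $(\alpha+1/2)/K-K^r\alpha$ |

There is one exception: when $i=k-1$ and $r=1$, we set $\phi_a(t)=-K(\alpha+2)$.

Choose $f_c(t)=\beta(t)-\beta(t-m)+\phi_c(t)$, and call $o(t)=v(t)-\beta(t)$ the *offset*. Equation (4) becomes

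$$u_c(t)=\beta(t)+o(t-m)+\phi_c(t). \tag{5}$$

The last $m$ offsets form a memory of $m$ cells. Sweep $t$ reads and rewrites cell $t\bmod m=(3i+r)\bmod m$.

**Invariant.** During block $n$, we measure the entries of $s$ in units of $K^{-nL}$, so that action $c$ shows $K^{-r}u_c(t)$. We claim that, until the scanner stops, each block $n$ starts as follows:

- cell $3j$ holds the scanner's register $z_j$ at time $n$, and all other cells hold zero;
- $Q(s,a)>Q(s,b)=\alpha+1/2$, and the exit has entry 0.

The initial table is chosen to make this true for $n=0$. Consider a block in which the scanner does not stop.

*Testing, $r=0$.* Action $a$ is updated to $\alpha+z_i$. If $z_i\ge1$, it remains best and the cell is unchanged. If $z_i=0$, then $b$ becomes best. Its entry $\alpha+1/2$ already equals its backup, and the cell becomes $1/2$. Call the action that is now best the *winner*.

*Writing, $1\le r\le m$.* These sweeps treat every cell once, with cell $3i$ last. By (5), updating the winner adds the relevant coordinate of $A_i$ or $B_i$ to each register cell and leaves the other cells at zero. If the winner is $b$, the last of these updates also removes the extra $1/2$. The new contents are non-negative by Lemma 3. The winner's entry is therefore at least $\alpha+1$, and it remains the only best action throughout. The exceptional value of $\phi_a$ is not read, because for $i=k-1$ the winner is $b$.

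*Resetting, $r=m+1$.* The cell holds zero, so $a$ shows $\alpha$ and $b$ shows $\alpha+1/2$. The loser of the test already holds the number that it shows. After the winner is updated, the entries are $\alpha$ and $\alpha+1/2$ in either case, and the new offset is zero.

*Resetting, $r=m+2$.* This cell also holds zero. Action $b$ is updated to $K^{-L}(\alpha+1/2)<\alpha$. Action $a$ becomes best, its entry $\alpha$ equals its backup, and the new offset is zero. In the units of the next block, the entries are $K^L\alpha>\alpha+1/2$ and $\alpha+1/2$. The invariant is restored.

Throughout the block, the best action is unique and has a positive entry. After the first step of each visit, the best entry equals its backup, so further steps change nothing. All best-action rules therefore produce the same tables. If $U$ does not halt, the exit is never updated.

**Stopping.** Suppose that the scanner stops in block $n$. Then $a$ wins the test, and at $r=1$ it is updated to $-1$. Assume, for a contradiction, that the exit is never updated. Its entry remains 0, so $a$ is never best again, and $b$ is updated in every later sweep. The entry of $b$ stays non-negative, since otherwise the exit would be the only best action. Hence $v(t)=u_b(t)$ for all later $t$, that is,

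$$o(t)=o(t-m)+\phi_b(t).$$

Along the class $t\equiv2\pmod m$, the term $\phi_b(t)$ is zero except when $r=m+2$. That case occurs once per period and contributes a negative constant. Since $\beta$ is bounded, $v(t)\to-\infty$ along this class, contradicting $v(t)\ge0$. So the exit is updated.

**Values.** The policies that use $a$ or $b$ have value zero everywhere. Also $V^*(s)=1$, and $V^*\le\gamma$ at all other states. Hence $\Delta=1$. The argument above is unaffected by positive scaling, so we scale the initial table until all entries have absolute value below $1-\gamma$. This bound persists until the exit is updated. The initial deficit is therefore exactly 1, and updating the exit makes it smaller than 1. By Theorem 1, the run succeeds if the exit is updated, and converges to zero otherwise. ■

The staleness of entries is essential here. If $a$ and $b$ were both updated in every sweep, their comparison would depend only on the periodic terms in (4), and never on the memory.

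## VII. Consequences and the Case of Two Policies

*Corollary 1:* For the MDPs, orders and rules of Theorems 2 and 3, no computable function of $Q^0$ bounds the number of sweeps that a successful run needs to reach $\|V-V^*\|_\infty<1/2$.

*Proof:* Scale the tables of the reductions so that their entries also have absolute value below $1/2$. The error then exceeds $1/2$ until the exit is updated. Given a computable bound, we could decide whether $U$ halts by simulating that many sweeps. If the rule is not computable, we simulate the machine for the corresponding number of blocks instead. ■

Our last result indicates that three policies may be the minimum. The *Positivity problem* asks whether all terms of a given rational linear recurrence sequence are non-negative [13]. As far as we know, its decidability is open in general.

*Theorem 4:* Consider rational MDPs with two policies, static orders, and BAOnce updating one action. Ties go to the action updated last, or to the first action if neither has been updated. Success from a rational table is decidable with an oracle for Positivity.

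*Proof:* If both policies are optimal, the run succeeds. Otherwise their values differ, so by Theorem 1 the decision state switches between its actions only finitely often.

While one action is kept, a sweep is a rational affine map. The values that this action would receive if it were kept forever, minus the entry of the other action, thus form a computable linear recurrence sequence. The action is in fact kept forever exactly when this sequence has no negative term.

Ask the oracle. If there is a negative term, simulate the run up to the switch and repeat. After finitely many queries we know the final action, and the run succeeds exactly when its policy is optimal. ■

## VIII. Conclusion

We have located the limit of weakening the optimism requirement of [3]:

- A deficit below $\Delta$ is safe under every best-action rule and order. Any larger allowance than $\Delta$ admits failure in every MDP that has a suboptimal policy.
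- At deficit $\Delta$, success is undecidable. When ties are updated together, a fixed deterministic MDP and one non-optimistic entry suffice. For arbitrary rules, a fixed stochastic MDP with three policies suffices.
- The result for arbitrary rules cannot be extended to two policies unless Positivity is undecidable.

These lower bounds concern the prediction of the algorithm's limit, in exact arithmetic and for particular static orders. The MDPs themselves are easy to solve, and a full backup of all states, like the check proposed in [3] for backward value iteration, exposes a wrong limit at once. We leave open deterministic MDPs under a fixed priority among tied actions, and the problem of deciding success under all orders of visits simultaneously.
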